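# A SHORT PROOF OF CONSISTENCY IN COMPONENTS OF VARIANCE MODELS WITH LOW REPLICATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall and Yao (2003) showed that the distributions of a random effect and an independent error can both be estimated from a fixed number, as small as two, of replications per group. We give a short proof of their four limit theorems. The three that concern Fourier inversion follow from one inequality, which bounds the error of their infinite-product estimators in terms of a few sample means, two of them taken in a Hilbert space. With $2+\eta$ moments it gives root-$n$ consistency on compact intervals about the origin where the characteristic functions have no zeros. If those functions also decay at exact polynomial rates, and the frequency cutoff is suitably restricted, it gives the original convergence rates. With $1+\eta$ moments, integrable characteristic functions that are nonzero almost everywhere, and a slowly growing cutoff, it gives strong uniform consistency of the density estimators. The fourth theorem, on histogram fitting, follows by a compactness argument. One pointwise assertion of Hall and Yao needs an additional nonvanishing condition, and we show by example that it is false as printed.

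*Key words and phrases.* Characteristic function, deconvolution, Fourier metric, infinite product, random effects, repeated measurements.

## 1. Introduction

Suppose each observation is the sum of a group effect and an error, both with unknown distribution, and that there are many groups but few observations in each. Hall and Yao (2003), referred to below as HY, proved that two observations per group suffice for consistent estimation of both distributions. Their explicit method writes the characteristic function of the error as an infinite product of estimable factors. Their implicit method fits histograms by minimum distance. The result is made precise in their Theorems 4.1–4.4, and our purpose is to prove these theorems more simply.

The difficulty with the product is that its $k$th factor, evaluated at frequency $t/2^k$, is raised to the power $2^k$. A sampling error of order $|t|$ in each factor is therefore not summable. HY integrate by parts and bound weighted integrals of empirical distribution functions, with further estimates for the effect of centring. Strong consistency then takes a separate Glivenko–Cantelli and tail argument. Convergence rates take an expansion of arbitrarily high order and a covariance calculation involving a double series.

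We replace all of these steps by one observation. The sampling error in a centred empirical characteristic function is at most a random constant times $|t|^{1+\delta}$, for all $t$ at once. The infinite product is then controlled by a geometric series. Apart from a one-line correction for centring, the random constant is the norm of a sample mean in a Hilbert space. So the strong law makes it tend to zero, and the variance formula for a mean makes it $O_p(n^{-1/2})$. The three theorems on explicit inversion become short corollaries.

We treat the same estimators as HY and use none of their results. Our assumptions are the same or weaker, with one necessary exception. The pointwise part of their Theorem 4.1 permits the characteristic function of the group effect to vanish at $t/2$, and Section 4.6 shows that consistency at $t$ can then fail. We use the condition that HY themselves impose when proving their Theorem 4.2. The uniform part of their Theorem 4.1 is unaffected.

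Identifiability in this model goes back to Kotlarski (1967); see Evdokimov and White (2012) for extensions. Estimators based on a logarithmic derivative were studied by Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022). Delaigle, Hall and Meister (2008) treated symmetric errors, and Neumann (2007) proved consistency of a minimum distance estimator under very weak conditions. Belomestny (2003) analysed an infinite product of empirical characteristic functions, without growing exponents, in a related problem. These papers concern other estimators. For HY's product estimator we know of no earlier proof besides the original.

Several of our ingredients are borrowed. The product formula, and the idea of summing relative errors over the points $t/2^k$, are HY's. Measuring a difference of characteristic functions against a power of $|t|$, so that rescaling acts as a contraction, is the Fourier metric method of Gabetta, Toscani and Wennberg (1995). The scaling identity for our Hilbert norm is the one behind energy distance [Székely and Rizzo (2013)]; see Mohammadi (2026) for related integral metrics. For histograms we follow the compactness strategy of HY and Neumann (2007), and claim only to have shortened it.

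## 2. Methodology

### 2.1. The model

We observe
$$X_{js}=\mu+\xi_j+\varepsilon_{js},\qquad 1\le j\le n,\quad 1\le s\le r,$$
where $r\ge2$ is fixed and $n\to\infty$. The variables $\xi_j$ and $\varepsilon_{js}$ are mutually independent with mean zero. They have distributions $F$ and $G$, and characteristic functions $\phi$ and $\psi$, respectively. Let $Y_{js}$ be $X_{js}$ minus the grand mean. For $0\le u\le1$, the statistic
$$\hat\chi_u(t)=\frac1{nr(r-1)}\sum_{j=1}^n\sum_{s_1\ne s_2}\exp\bigl[it\{uY_{js_1}+(1-u)Y_{js_2}\}\bigr]$$
estimates
$$\chi_u(t)=\phi(t)\,\psi(ut)\,\psi\{(1-u)t\}.\tag{2.1}$$

### 2.2. Estimating characteristic functions

Put
$$m(t)=\inf_{k\ge0}\,\min\{|\chi_1(t/2^k)|,\ |\chi_{1/2}(t/2^k)|\}.$$
Characteristic functions tend to 1 at the origin. Hence $m(t)>0$ if and only if
$$\phi(t/2^k)\,\psi(t/2^k)\neq0\quad\text{for every integer }k\ge0.\tag{2.2}$$
For such $t$,
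$$\psi(t)=\prod_{k=0}^\infty\left\{\frac{\chi_1(t/2^k)}{\chi_{1/2}(t/2^k)}\right\}^{2^k},\qquad \phi(t)=\frac{\chi_1(t)}{\psi(t)}.\tag{2.3}$$
Indeed, $\chi_1(t)/\chi_{1/2}(t)=\psi(t)/\psi(t/2)^2$, so the product over $k<N$ telescopes to $\psi(t)/\psi(t/2^N)^{2^N}$. The denominator tends to 1, because a zero mean gives $\psi(t)=1+o(|t|)$ as $t\to0$.

HY's estimators $\hat\psi$ and $\hat\phi$ are defined by (2.3) with $\hat\chi_u$ in place of $\chi_u$. If some $\hat\chi_1(t/2^k)$ or $\hat\chi_{1/2}(t/2^k)$ is zero, we set both estimators to zero. Otherwise the product converges to a nonzero limit, since centring gives $\hat\chi_u(t)=1+O(t^2)$ near the origin.

The following inequality is the basis of our proof.

**Proposition 2.1.** *Let $0<\delta<1$, and assume $F$ and $G$ have finite moments of order $1+\delta$. There are random variables $K_n\ge0$, not depending on $t$, with these properties.*

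(i) *$K_n\to0$ with probability 1. If $F$ and $G$ have finite moments of order $2+2\delta$, then also $K_n=O_p(n^{-1/2})$.*

(ii) *Whenever $m(t)>0$ and $\Delta_n(t)\equiv K_n|t|^{1+\delta}/m(t)\le\frac12$,*
$$\left|\frac{\hat\phi(t)}{\phi(t)}-1\right|\le4\Delta_n(t),\qquad\left|\frac{\hat\psi(t)}{\psi(t)}-1\right|\le4\Delta_n(t).\tag{2.4}$$

### 2.3. Explicit characteristic function inversion

Let $\hat\phi_{\rm tr}=\hat\phi/\max(1,|\hat\phi|)$. This is the projection of $\hat\phi$ on the unit disc, so $|\hat\phi_{\rm tr}-\phi|\le\min(2,|\hat\phi-\phi|)$. Given a cutoff $t_n>0$, the density $f$ of $F$, and the mass $F(x_1,x_2)$ of an interval, are estimated by
$$\hat f(x)=\frac1{2\pi}\,\Re\int_{|t|\le t_n}e^{-itx}\hat\phi_{\rm tr}(t)\,dt,\qquad \hat F(x_1,x_2)=\int_{x_1}^{x_2}\hat f(x)\,dx.$$
The estimators $\hat\psi_{\rm tr}$, $\hat g$ and $\hat G$ are obtained from $\hat\psi$ in the same way. When $\phi$ and $\psi$ are integrable, $f$ and $g$ denote the continuous versions of the densities.

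### 2.4. Histogram-based estimators

Fix $C>1$ and a weight function $w$, and put $\hat\sigma^2=(nr)^{-1}\sum_{j,s}Y_{js}^2$. Let $\mathcal H_n$ be the set of pairs $(F',G')$ of histogram distributions on a grid of equal bins, of any width $h>0$, whose means are zero and whose variances sum to at most $C\hat\sigma^2$. For a function $a_u(t)$, write
$$\|a\|_w^2=\int_{-\infty}^\infty w(t)\int_0^1|a_u(t)|^2\,du\,dt.$$
HY's criterion is $J(F',G')=\|\hat\chi-\chi^{F',G'}\|_w^2$, where $\chi^{F',G'}$ is (2.1) computed from $(F',G')$.

The infimum of $J$ may be attained only in the limit $h\downarrow0$, and HY allow either that limit or a close approximation to it. To cover both, let $(\tilde F,\tilde G)$ be any measurable choice, from $\mathcal H_n$ or its weak closure, such that
$$J(\tilde F,\tilde G)\le\inf_{\mathcal H_n}J+n^{-1}.\tag{2.5}$$
Pairs in the closure still satisfy the mean and variance constraints, by uniform integrability and Fatou's lemma. Write $\tilde\chi=\chi^{\tilde F,\tilde G}$.

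## 3. Theoretical properties

Theorems 3.1–3.4 correspond, in order, to Theorems 4.1–4.4 of HY.

### 3.1. Explicit characteristic function inversion

We begin with root-$n$ consistency.

**Theorem 3.1.** *Assume $F$ and $G$ have finite moments of order $2+\eta$ for some $\eta>0$. If $t$ satisfies (2.2), then $\hat\phi(t)-\phi(t)$ and $\hat\psi(t)-\psi(t)$ are $O_p(n^{-1/2})$. If $\phi$ and $\psi$ have no zeros in $[-t_0,t_0]$, where $0<t_0<\infty$, then*
$$\sup_{|t|\le t_0}\{|\hat\phi(t)-\phi(t)|+|\hat\psi(t)-\psi(t)|\}=O_p(n^{-1/2}).$$

HY's assumption that $F$ and $G$ are continuous is not needed. In place of (2.2), they ask only that $\phi(t)\neq0$ and that $\psi(t/2^k)\ne0$ for all $k\ge0$. Section 4.6 shows that this is insufficient.

The next result allows null sets of zeros, where HY allow countable sets.

**Theorem 3.2.** *Assume $F$ and $G$ have finite moments of order $1+\eta$ for some $\eta>0$, and that $\phi$ and $\psi$ are integrable and nonzero almost everywhere. There are positive constants $\tau_n\uparrow\infty$ such that, if $t_n\to\infty$ and $t_n\le\tau_n$, then $\sup_x|\hat f(x)-f(x)|$ and $\sup_x|\hat g(x)-g(x)|$ tend to zero with probability 1.*

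For convergence rates we use HY's conditions. These are that, for constants $\alpha,\beta>1$,
$$|\phi(t)|(1+|t|)^\alpha\ \text{ and }\ |\psi(t)|(1+|t|)^\beta\ \text{ are bounded away from }0\text{ and }\infty,\tag{3.1}$$
and that, with $\gamma=\alpha+2\beta$ and some $\eta>0$,
$$t_n\to\infty,\qquad t_n^{\gamma+1}=O(n^{(1/2)-\eta}).\tag{3.2}$$

**Theorem 3.3.** *Assume (3.1) and (3.2), and that $F$ and $G$ have finite moments of some order greater than 2. Then*
$$\sup_x|\hat f(x)-f(x)|=O_p(t_n^{1-\alpha}),\qquad \sup_{x_1\le x_2}|\hat F(x_1,x_2)-F(x_1,x_2)|=O_p(t_n^{-\alpha}),$$
$$\sup_x|\hat g(x)-g(x)|=O_p(t_n^{1-\beta}),\qquad \sup_{x_1\le x_2}|\hat G(x_1,x_2)-G(x_1,x_2)|=O_p(t_n^{-\beta}).$$

HY's bounds (4.4)–(4.7) are these four rates multiplied by $1+t_n^{\gamma-(1/2)}n^{-1/2}$, with $x_1$ and $x_2$ confined to a bounded interval. They therefore follow from Theorem 3.3. Under (3.2) the extra factor tends to 1, which explains why no delicate variance calculation is required. The cutoff $t_n\asymp n^{1/(2\gamma-1)}$, which would balance HY's two terms, violates (3.2) and is covered by neither their theorem nor ours.

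### 3.2. Histogram-based estimators

**Theorem 3.4.** *Assume $F$ and $G$ are continuous with finite variances, and that neither $\phi$ nor $\psi$ vanishes throughout an interval. Assume $w>0$ everywhere and $\int(1+t^2)w(t)\,dt<\infty$. Then* (a) *$\sup|\tilde F-F|$ and $\sup|\tilde G-G|$ tend to zero with probability 1, and* (b) *$\|\tilde\chi-\chi\|_w^2=O_p(n^{-1})$.*

HY assume in addition that there are uniformly continuous densities, that the zero sets are countable, and that $w$ is bounded and continuous.

## 4. Technical details

Put $U_{js}=\xi_j+\varepsilon_{js}$, and let $\bar U$ be the mean of all these variables, so that $Y_{js}=U_{js}-\bar U$. For a function $Z=Z(U_{11},U_{12})$, define the empirical average
$$E_nZ=\frac1{nr(r-1)}\sum_{j=1}^n\sum_{s_1\ne s_2}Z(U_{js_1},U_{js_2}).$$
Inside $E_n$, the quantity $\bar U$ is held fixed. With $V=uU_{11}+(1-u)U_{12}$, we have
$$EV=0,\qquad E_nV=\bar U,\qquad \chi_u(t)=Ee^{itV},\qquad\hat\chi_u(t)=E_ne^{it(V-\bar U)}.$$

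We need two standard facts about sample means. The first is the strong law of Mourier (1953).

**Lemma 4.1.** *Let $Z$ take values in a separable Hilbert space. If $E\|Z\|<\infty$, then $\|(E_n-E)Z\|\to0$ with probability 1. If $E\|Z\|^2<\infty$, then $E\|(E_n-E)Z\|^2\le n^{-1}E\|Z\|^2$.*

*Proof.* The quantity $E_nZ$ is an average of $r(r-1)$ means of $n$ independent copies of $Z$, so it suffices to treat one such mean. The second claim is then orthogonality of independent centred vectors. For the first, given $\epsilon>0$, choose $Z'$ with finitely many values and $E\|Z-Z'\|\le\epsilon$. Then
$$\|(E_n-E)Z\|\le\|(E_n-E)Z'\|+(E_n+E)\|Z-Z'\|,$$
and by the scalar strong law the right side has upper limit at most $2\epsilon$ with probability 1. ∎

### 4.1. Proof of Proposition 2.1

*Step 1: one factor.* Let $q(x)=e^{ix}-1-ix$, so that $|q'(x)|=|e^{ix}-1|\le2|x|^\delta$. Since $V$ has mean zero under $E$, and $V-\bar U$ has mean zero under $E_n$,
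$$\hat\chi_u(t)-\chi_u(t)=(E_n-E)\,q(tV)+E_n\{q(tV-t\bar U)-q(tV)\}.\tag{4.1}$$
By the bound on $q'$, and because $|\bar U|\le E_n|V|$, the last term has modulus at most
$$2|t|^{1+\delta}|\bar U|\,E_n(|V|+|\bar U|)^\delta\le2|t|^{1+\delta}|\bar U|\,(1+2E_n|V|).$$

For the first term, regard $Z(y)=Vq'(yV)$, $y>0$, as an element of the Hilbert space $L^2\{(0,\infty),\,y^{-1-2\delta}dy\}$. A change of variable gives
$$\|Z\|^2=c_\delta|V|^{2+2\delta},\qquad c_\delta=\int_0^\infty|e^{iy}-1|^2y^{-1-2\delta}\,dy,\tag{4.2}$$
and $c_\delta$ is finite because $0<\delta<1$. For $t>0$ we have $q(tV)=\int_0^tZ(y)\,dy$. The Cauchy–Schwarz inequality therefore yields
$$|(E_n-E)\,q(tV)|\le\Bigl(\int_0^ty^{1+2\delta}dy\Bigr)^{1/2}\|(E_n-E)Z\|\le t^{1+\delta}\|(E_n-E)Z\|.$$
Negative $t$ follows by complex conjugation. Thus, for all real $t$,
$$|\hat\chi_u(t)-\chi_u(t)|\le L_{n,u}|t|^{1+\delta},\qquad L_{n,u}=\|(E_n-E)Z\|+2|\bar U|(1+2E_n|V|).\tag{4.3}$$

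By (4.2), moments of order $1+\delta$ give $E\|Z\|<\infty$, and moments of order $2+2\delta$ give $E\|Z\|^2<\infty$. Lemma 4.1, applied to $Z$, $V$ and $|V|$, now proves (i) for
$$K_n=(L_{n,1}+L_{n,1/2})/(1-2^{-\delta}).$$

*Step 2: the product.* Fix $t$ as in (ii), and put
$$z_k=\frac{\hat\chi_1(t/2^k)}{\chi_1(t/2^k)}-1,\qquad z_k'=\frac{\hat\chi_{1/2}(t/2^k)}{\chi_{1/2}(t/2^k)}-1.$$
By (4.3),
$$\sum_{k\ge0}2^k(|z_k|+|z_k'|)\le\frac{(L_{n,1}+L_{n,1/2})|t|^{1+\delta}}{m(t)}\sum_{k\ge0}2^{-k\delta}=\Delta_n(t)\le\tfrac12.$$
In particular no empirical factor vanishes, and (2.3) gives
$$\frac{\hat\psi(t)}{\psi(t)}=\prod_{k\ge0}\Bigl(\frac{1+z_k}{1+z_k'}\Bigr)^{2^k},\qquad\frac{\hat\phi(t)}{\phi(t)}=(1+z_0')\prod_{k\ge1}\Bigl(\frac{1+z_k'}{1+z_k}\Bigr)^{2^k}.$$
Each expression is a product of factors $(1+z)^{\pm1}$ in which the values of $|z|$, counted with multiplicity, sum to at most $\Delta_n(t)$. Now $|(1+z)^{\pm1}-1|\le2|z|$ for $|z|\le\frac12$, and in general $|\prod(1+a_l)-1|\le\exp(\sum|a_l|)-1$. Each product therefore lies within $e^{2\Delta_n(t)}-1\le4\Delta_n(t)$ of 1. ∎

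### 4.2. Proof of Theorem 3.1

Apply Proposition 2.1 with $\delta=\frac12\min(\eta,1)$. Under (2.2), $m(t)>0$, so $\Delta_n(t)=O_p(n^{-1/2})$. If $\phi$ and $\psi$ have no zeros in $[-t_0,t_0]$, then $m$ is bounded away from zero there, so $\sup_{|t|\le t_0}\Delta_n(t)=O_p(n^{-1/2})$. Both claims follow from (2.4), since $|\phi|,|\psi|\le1$. ∎

### 4.3. Proof of Theorem 3.2

Take $\delta=\min(\eta,\frac12)$. A countable union of null sets is null, so $m(t)>0$ for almost all $t$. For every such $t$,
$$|\hat\phi_{\rm tr}(t)-\phi(t)|\le\min\{2,\ 4K_n|t|^{1+\delta}/m(t)\}.$$
This follows from (2.4) when $\Delta_n(t)\le\frac12$, and is trivial otherwise.

By bounded convergence, for each integer $k\ge1$ there is $\theta_k>0$ such that
$$\int_{-k}^k\min\{2,\ 4\theta_k|t|^{1+\delta}/m(t)\}\,dt\le1/k.$$
Since $K_n\to0$ with probability 1, we can choose $n_1<n_2<\cdots$ with $P(\sup_{n\ge n_k}K_n>\theta_k)\le2^{-k}$. Put $\tau_n=k$ for $n_k\le n<n_{k+1}$, and $\tau_n=1$ for $n<n_1$. By the Borel–Cantelli lemma, with probability 1 we have $K_n\le\theta_{\tau_n}$ for all large $n$. For such $n$, Fourier inversion gives
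$$2\pi\sup_x|\hat f(x)-f(x)|\le\int_{|t|\le t_n}|\hat\phi_{\rm tr}-\phi|+\int_{|t|>t_n}|\phi|,\tag{4.4}$$
where the first integral is at most $1/\tau_n$ and the second tends to zero. The same argument, with the same $\tau_n$, applies to $\hat g$. ∎

### 4.4. Proof of Theorem 3.3

Choose $\delta\in(0,1)$ so small that moments of order $2+2\delta$ are finite and $t_n^{\gamma+1+\delta}=o(n^{1/2})$. This is possible by (3.2). Then
$$\rho_n\equiv K_nt_n^{\gamma+1+\delta}=o_p(1).$$
By (3.1), $m(t)\ge C_1(1+|t|)^{-\gamma}$ for a constant $C_1>0$. Hence $\sup_{|t|\le t_n}\Delta_n(t)=O(\rho_n)$. With probability tending to 1, therefore, (2.4) applies for all $|t|\le t_n$ and gives
$$|\hat\phi_{\rm tr}(t)-\phi(t)|\le C_2K_n|t|^{1+\delta}(1+|t|)^{\gamma-\alpha}\le C_3\,\rho_n\,|t|\,t_n^{-\alpha-1}.\tag{4.5}$$
So the first integral in (4.4) is $o_p(t_n^{1-\alpha})$, while the second is $O(t_n^{1-\alpha})$.

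Next, $|\int_{x_1}^{x_2}e^{-itx}dx|\le2/|t|$, and so
$$\pi\sup_{x_1\le x_2}|\hat F(x_1,x_2)-F(x_1,x_2)|\le\int_{|t|\le t_n}\frac{|\hat\phi_{\rm tr}(t)-\phi(t)|}{|t|}\,dt+\int_{|t|>t_n}\frac{|\phi(t)|}{|t|}\,dt.$$
The first integral is $o_p(t_n^{-\alpha})$ by (4.5), and the second is $O(t_n^{-\alpha})$. Replacing $(\phi,\alpha)$ by $(\psi,\beta)$ gives the bounds for $\hat g$ and $\hat G$. ∎

### 4.5. Proof of Theorem 3.4

We have $|\hat\chi_u(t)-\chi_u(t)|\le|(E_n-E)e^{itV}|+|t\bar U|$. Apply Lemma 4.1 to $V$, and to the function $(t,u)\mapsto e^{itV}$ in the Hilbert space with norm $\|\cdot\|_w$. It shows that $\|\hat\chi-\chi\|_w$ is $O_p(n^{-1/2})$ and tends to zero with probability 1.

The true pair $(F,G)$ can be approximated by histograms as follows. Round $\xi_1$ at random to one of the two neighbouring bin midpoints, preserving its conditional mean, and add an independent uniform variable on $(-h/2,h/2)$. The result has a histogram density and mean zero, and lies within $3h/2$ of $\xi_1$. Treat $\varepsilon_{11}$ likewise. As $h\to0$, the resulting pair converges weakly to $(F,G)$, and the sum of its variances converges to $\sigma^2=\operatorname{var}U_{11}>0$.

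With probability 1, $\hat\sigma^2\to\sigma^2$, and so $C\hat\sigma^2>\sigma^2$ for all large $n$. For each such $n$, the approximating pair belongs to $\mathcal H_n$ when $h$ is small. Bounded convergence then gives $\inf_{\mathcal H_n}J\le\|\hat\chi-\chi\|_w^2$. By (2.5) and the triangle inequality,
$$\|\tilde\chi-\chi\|_w\le2\|\hat\chi-\chi\|_w+n^{-1/2}.$$
This proves (b), and also shows that $\|\tilde\chi-\chi\|_w\to0$ with probability 1.

For (a), fix an outcome for which $\|\tilde\chi-\chi\|_w\to0$ and $\hat\sigma^2\to\sigma^2$. The pairs $(\tilde F,\tilde G)$ have zero means and bounded variances. They are therefore tight, and any subsequential weak limit $(F_0,G_0)$ has zero means. By bounded convergence, $\|\chi^{F_0,G_0}-\chi\|_w=0$. Since $w>0$, continuity gives $\chi_u^{F_0,G_0}(t)=\chi_u(t)$ for all $t$ and all $u\in[0,1]$.

Formula (2.3), applied to each pair, shows that the characteristic functions of $F_0$ and $G_0$ equal $\phi$ and $\psi$ wherever $m>0$. The set where $m=0$ is a countable union of dilates of the zero sets of $\phi$ and $\psi$, which are closed and nowhere dense. By Baire's theorem its complement is dense, so continuity gives $(F_0,G_0)=(F,G)$. Thus $(\tilde F,\tilde G)$ converges weakly to $(F,G)$. The convergence is uniform because $F$ and $G$ are continuous. ∎

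### 4.6. A counterexample to the original pointwise statement

This section is not used in the proofs above. Take $r=2$, let $G$ be standard normal, and let $F$ have density $(2\pi)^{-1/2}x^2e^{-x^2/2}$. Then $\phi(t)=(1-t^2)e^{-t^2/2}$. All moments are finite, $\psi$ has no zeros and $\phi(2)\ne0$, so the hypotheses of HY's Theorem 4.1 hold at $t=2$. We show that $\hat\psi(2)$ is not consistent.

Put $M_j=\frac12(U_{j1}+U_{j2})$ and $D_j=\frac12(\varepsilon_{j1}-\varepsilon_{j2})$, and let
$$A_n=\frac1n\sum_je^{iM_j}\cos D_j,\qquad B_n=\frac1n\sum_je^{iM_j}.$$
Both have mean zero, because $\phi(1)=0$. Whenever $\hat\psi(2)\ne0$, the definition of $\hat\psi$ gives
$$\hat\psi(2)=\frac{\hat\chi_1(2)}{\hat\chi_{1/2}(2)}\,\Bigl(\frac{A_n}{B_n}\Bigr)^2\,\hat\psi(\tfrac12)^4.$$
The first and last factors converge in probability to nonzero constants, by (4.3) and Theorem 3.1. If $\hat\psi(2)$ were consistent, $(A_n/B_n)^2$ would therefore converge in probability to a constant, $c^2$ say. Since $nB_n^2=O_p(1)$, it would follow that
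$$n^{1/2}(A_n-cB_n)\cdot n^{1/2}(A_n+cB_n)\to0\quad\text{in probability}.$$
By the central limit theorem, however, these two factors converge jointly in distribution to centred complex Gaussian variables, with second absolute moments $E|\cos D_1\mp c|^2>0$. Each limit is nonzero with probability 1, and so is their product. This is a contradiction. ∎

## References

BELOMESTNY, D. (2003). Rates of convergence for constrained deconvolution problem. arXiv:math/0306237.

COMTE, F. and KAPPUS, J. (2015). Density deconvolution from repeated measurements without symmetry assumption on the errors. *J. Multivariate Anal.* **140** 31–46.

DELAIGLE, A., HALL, P. and MEISTER, A. (2008). On deconvolution with repeated measurements. *Ann. Statist.* **36** 665–685.

EVDOKIMOV, K. and WHITE, H. (2012). Some extensions of a lemma of Kotlarski. *Econometric Theory* **28** 925–932.

GABETTA, E., TOSCANI, G. and WENNBERG, B. (1995). Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. *J. Statist. Phys.* **81** 901–934.

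HALL, P. and YAO, Q. (2003). Inference in components of variance models with low replication. *Ann. Statist.* **31** 414–441.

KOTLARSKI, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* **20** 69–76.

KURISU, D. and OTSU, T. (2022). On the uniform convergence of deconvolution estimators from repeated measurements. *Econometric Theory* **38** 172–193.

LI, T. and VUONG, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* **65** 139–165.

MOHAMMADI, M. (2026). Toscani-Fourier distance on probability measures: Wasserstein control, topological equivalence on model classes, and duality. arXiv:2609.23163.

MOURIER, E. (1953). Éléments aléatoires dans un espace de Banach. *Ann. Inst. H. Poincaré* **13** 161–244.

NEUMANN, M. H. (2007). Deconvolution from panel data with unknown error distribution. *J. Multivariate Anal.* **98** 1955–1968.

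SZÉKELY, G. J. and RIZZO, M. L. (2013). Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* **143** 1249–1272.
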